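# Analog Neural Nets with Gaussian Noise Can Recognize Arbitrary Regular Languages with Logarithmic Dynamic Range, but Not with Less

Claude

*Autonomous unpublished manuscript*

A recurrent analog neural net with bounded signals and gaussian noise recognizes only definite languages. We determine how fast its signals must grow with the input length $t$ for this limitation to disappear. With ReLU, sigmoid, or other standard activation functions, signals of size $o(\log t)$ still yield only definite languages. With signals of size $O(\log t)$, second-order ReLU nets with noise at every neuron and every step recognize all regular languages, and also nonregular languages that encode arbitrary Turing computations. For systems with arbitrary dynamics in dimension $n$ we find two thresholds. The regular languages appear at size $\sqrt{\log t}$, and the first nonregular languages appear at size $(\log t)^{1/2+1/n}$.

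## 1 Introduction

Maass and Sontag (1999) showed that gaussian noise confines a saturating analog neural net to the *definite* languages, in which the membership of a long word depends only on a bounded number of its last letters. Their argument needs a fixed bound on the signals in the net. With an activation function such as the ReLU $\max(x,0)$ there is no such bound, and the dynamic range of the signals becomes a resource, like the tape of a Turing machine. In this article we determine how much of this resource reliable computation requires.

We first define the model. Let $U$ be a finite alphabet and $b\notin U$ a blank symbol. A *noisy analog system* $M$ of dimension $n$ consists of a Borel map $F:\mathbb R^n\times(U\cup\{b\})\to\mathbb R^n$, an initial state $z_0$, a Borel set of accepting states, and an integer $k\ge1$. Each input letter is followed by $k-1$ blanks. On the padded input $u_1,u_2,\dots$ the system evolves by

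$$y_s=F(z_{s-1},u_s),\qquad z_s=y_s+V_s, \tag{1.1}$$

where the $V_s$ are independent standard gaussian vectors, with density $\phi$. We call $y_s$ the *signal* at step $s$. The model of Maass and Sontag with gaussian noise corresponds to bounded $F$.

Let $A(t)\ge1$ be nondecreasing. We say that $M$ *recognizes $L\subseteq U^*$ with range $A$* if there is a reliability $\varepsilon>0$ such that, for every word $w$, with probability at least $\frac12+\varepsilon$ both of the following hold:

- the final state is accepting if and only if $w\in L$;
- all signals have euclidean norm at most $A(|w|)$.

Nothing is assumed about the signals in the remaining runs. The same system must serve for all input lengths.

A *neural net* is a system with

$$F(z,u)=W_u\,\sigma(z)+h_u, \tag{1.2}$$

where $\sigma$ acts on each coordinate separately. The weights may depend on the current letter, as in the second-order nets of Omlin and Giles (1996). We call an activation function *standard* if it differs by a bounded function from $\alpha\max(x,0)+\alpha'\min(x,0)$ for some real $\alpha,\alpha'$. This includes all bounded activation functions, as well as ReLU, leaky ReLU, softplus, ELU, GELU, and SiLU.

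Our main result locates the threshold for neural nets.

**Theorem 1.**

*(a) A language is recognized with range $o(\log t)$ by a neural net with standard activation functions if and only if it is definite.*

*(b) Every regular language is recognized by a ReLU net with range $O(\log t)$, with any prescribed reliability $\varepsilon<\frac12$.*

*(c) Let $L_0\subseteq\Sigma^+$ be decidable in linear space, let $0\notin\Sigma$, and let $\varepsilon<\frac12$. There is a computable sequence $n_1<n_2<\cdots$ such that*

$$\{0^{n_1}x_1\,0^{n_2}x_2\cdots0^{n_j}x_j\mid x_1\cdots x_j\in L_0\}$$

*is recognized by a ReLU net with range $O(\log t)$ and reliability $\varepsilon$.*

For example, the language of words that begin with 0, which no saturating net recognizes, requires range of order exactly $\log t$. At this same order nets already go far beyond finite automata. If $L_0$ is infinite, the language in (c) is not regular, since the gaps between its word lengths tend to infinity. Every recursively enumerable language is a homomorphic image of a linear-space language, and hence of a language recognized with range $O(\log t)$.

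For general systems there is an intermediate regime. To state the result, consider probabilistic automata with states $1,2,3,\dots$ and arbitrary transition probabilities, which make one move per letter. For nondecreasing $N$, such an automaton *recognizes $L$ with $N(t)$ states* if, for some $\varepsilon>0$ and every $w$, with probability at least $\frac12+\varepsilon$ it answers correctly and visits no state above $N(|w|)$.

**Theorem 2.**

*(a) The languages recognized by noisy analog systems with range $o(\sqrt{\log t})$ are exactly the definite languages.*

*(b) Let $n\ge1$ and $\sqrt{\log t}\le A(t)=o\big((\log t)^{1/2+1/n}\big)$. The languages recognized in dimension $n$ with range $O(A(t))$ are exactly the regular languages.*

*(c) For every $n\ge1$, a nonregular language is recognized in dimension $n$ with range $O\big((\log t)^{1/2+1/n}\big)$.*

*(d) Let $A(t)\ge(\log t)^{1/2+\delta}$ for some $\delta>0$. A language is recognized with range $O(A(t))$ in some dimension if and only if a probabilistic automaton recognizes it with $A(t)^{O(1)}$ states.*

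The negative parts of Theorem 1(a) and Theorem 2(a,b) are proved in section 2. For the positive parts of 1(a) and 2(a) we use corollary 2 of Maass and Sontag (1999): every definite language is recognized by a noisy net with bounded activation function, and hence with constant range. Section 3 proves Theorem 1(b,c), and section 4 completes the proof of Theorem 2.

Earlier limitations on noisy analog automata rest on compactness or ergodicity conditions that hold uniformly in time (Rabin, 1963; Maass & Orponen, 1998; Maass & Sontag, 1999; Ben-Hur, Roitershtein, & Siegelmann, 2004). They do not cover a growing range. Polyanskiy and Wu (2016) studied the loss of information along a chain of gaussian channels. Theorem 2(a) is essentially their estimate for a peak power constraint, and we include it for completeness. Theorem 2(d) is in the spirit of the space-bounded Church–Turing thesis (see Braverman, Rojas, & Schneider, 2015).

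For one-way probabilistic Turing machines, nonregular languages first appear at space $\log\log t$ (Freivalds, 1983; Kaneps & Freivalds, 1990). The usual proof of such a gap counts distinguishable distributions of states. For a system of range $A$ this count is $\exp(O(A^n))$, which gives regularity only for $A=o((\log t)^{1/n})$. For $n\ge2$ that lies inside the definite regime, so Theorem 2(b) needs a different argument.

## 2 Constraints on Language Recognition with Small Range

For a word $v$, let $K_v(z,\cdot)$ be the law of the state reached from $z$ on input $v$. Let $K_v^A(z,\cdot)\le K_v(z,\cdot)$ be the contribution of those runs in which all signals have norm at most $A$. Let $\rho$ be the uniform distribution on the unit ball.

### 2.1 Doeblin's Condition for Runs That Stay in Range

We use the following fact (Maass & Sontag, 1999, lemma 1). A stochastic kernel with $K(z,\cdot)\ge c\rho$ for all $z$ contracts the total variation distance between probability measures by the factor $1-c$.

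**Lemma 1.** *Suppose that for each $A\ge1$ there are an integer $m(A)\ge 1$ and a number $c(A)\in(0,\frac12]$ such that, for all $z$ and all $v\in U^{m(A)}$,*

$$K_v^A(z,\mathbb R^n)\ge\tfrac12\quad\Longrightarrow\quad K_v(z,\cdot)\ge c(A)\rho. \tag{2.1}$$

*If $M$ recognizes $L$ with range $A(t)$ and $m(A(t))/c(A(t))=o(t)$, then $L$ is definite.*

**Proof.** Fix $t$, and write $A=A(t)$, $m=m(A)$, $c=c(A)$. For $v\in U^m$ define a stochastic kernel by $\tilde K_v(z,\cdot)=K_v(z,\cdot)$ if $K_v^A(z,\mathbb R^n)\ge\frac12$, and otherwise by

$$\tilde K_v(z,\cdot)=K_v^A(z,\cdot)+\big(1-K_v^A(z,\mathbb R^n)\big)\rho .$$

In both cases $\tilde K_v\ge K_v^A$ and $\tilde K_v\ge c\rho$.

Let $|w|=t$, and let $w'$ be $w$ without its first letter. The two words end in the same $j=\lfloor(t-1)/m\rfloor$ blocks of length $m$. Process these blocks with $\tilde K$ in place of $K$. Since $\tilde K\ge K^A$, each word still receives the correct answer with probability at least $\frac12+\varepsilon$. Since $\tilde K\ge c\rho$, the two acceptance probabilities differ by at most $(1-c)^j$, which is less than $2\varepsilon$ for large $t$.

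Thus deleting the first letter of a sufficiently long word does not affect membership, and $L$ is definite. ∎

For an arbitrary system we may take $m=1$. If the last signal has norm at most $A$ with probability at least $\frac12$, the final state has density at least $\frac12(2\pi)^{-n/2}e^{-(A+1)^2/2}$ on the unit ball. So (2.1) holds with $c(A)=e^{-O(A^2)}$, which proves the negative part of Theorem 2(a).

### 2.2 Proof of the Constraint for Neural Nets

To erase the state in a single step, the noise must do something of probability about $e^{-A^2/2}$. In a neural net it has a much likelier way: it can shrink the whole computation gradually, over about $A$ steps.

**Lemma 2.** *For every neural net with standard activation functions, (2.1) holds with $m(A)=\lceil A\rceil+1$ and $c(A)=e^{-O(A)}$.*

**Proof.** The map $F(\cdot,u)$ is the sum of a positively homogeneous Lipschitz map and a bounded map. Hence it is bounded on bounded sets, and there is a constant $C_0$ with

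$$|F(\lambda z,u)-\lambda F(z,u)|\le C_0\qquad(0\le\lambda\le1). \tag{2.2}$$

Let $T=k\,m(A)$ be the number of steps spent on $v$, so that $A\le T=O(A)$. Start from a state $z_0$ with $K_v^A(z_0,\mathbb R^n)\ge\frac12$. A path $(z_1,\dots,z_{T-1})$ determines its signals and noise vectors, and has density $\prod_{s<T}\phi(V_s)$. Let $\mathcal P$ be the set of paths with

$$|y_s|\le A\ \text{ for all } s<T,\qquad \sum_{s<T}|V_s|\le4\sqrt n\,T .$$

By Markov's inequality, $\mathcal P$ has probability at least $\frac12-\frac14$.

Put $\lambda_s=1-s/T$, and let $\Psi$ map $(z_s)$ to the path $z_s'=\lambda_sz_s$, which starts from the same $z_0$. The noise that produces this path is

$$V_s'=\lambda_sV_s-\frac{y_s}{T}-\big[F(\lambda_{s-1}z_{s-1},u_s)-\lambda_{s-1}y_s\big].$$

On $\mathcal P$, equation (2.2) gives $|V_s'|\le|V_s|+1+C_0$. Therefore $\sum_s(|V_s'|^2-|V_s|^2)\le O(T)$, and the density of the image path is at least $e^{-O(T)}$ times that of the original. The linear map $\Psi$ has determinant

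$$\prod_{s=1}^{T-1}\lambda_s^n=(T!/T^T)^n\ge e^{-nT}.$$

It follows that $\Psi(\mathcal P)$ has probability at least $e^{-O(T)}$.

Every path in $\Psi(\mathcal P)$ satisfies $|z'_{T-1}|=|z_{T-1}|/T\le1+4\sqrt n$. The next signal is thus bounded by a constant, and the conditional density of the final state is bounded below by a positive constant on the unit ball. ∎

If $A(t)=o(\log t)$, then $m/c=t^{o(1)}$. Lemma 1 now gives the negative part of Theorem 1(a).

### 2.3 A Pumping Lemma

The next lemma exploits the fact that the final state cannot depend strongly on the noise of many different steps. At a typical step the signal can be displaced by a distance of order $\sqrt{\log t}$ with almost no effect on the outcome.

**Lemma 3.** *Let a system of dimension $n$ recognize $L$ with range $o((\log t)^{1/2+1/n})$. There is a $t_0$ with the following property. For all $t\ge t_0$, $v\in U^t$, and $p_1,p_2\in U^{\le t}$, some word $v'$ shorter than $v$ satisfies*

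$$pvq\in L\iff pv'q\in L\qquad\text{for all }p\in\{p_1,p_2\},\ q\in U^{\le t}.$$

**Proof.** All asymptotic estimates below are uniform in $v,p_1,p_2$. Put $A=A(3t)$, and compose $F$ with the projection onto the ball $B$ of radius $A$. The new system has all its signals in $B$. On words of length at most $3t$ it is still correct with probability at least $\frac12+\varepsilon$.

Run it on $pv$. Let $Y_j$ be the last of the $k$ signals produced for the $j$th letter of $v$, and let $Z_j$ be the state that results from $Y_j$. For $j<t$, let $H_j(z)\in L^2(\mathbb R^n)$ be the density of $Z_t$ given $Z_j=z$. It is a mixture of translates $\phi(\cdot-y)$ with $y\in B$, so $\|H_j(z)\|_2\le\|\phi\|_2\le1$. With $V$ standard gaussian, put

$$G_j(y)=\mathbb E\,H_j(y+V),\qquad \Delta_j(y)^2=\mathbb E\,\|H_j(y+V)-G_j(y)\|_2^2 .$$

These functions do not depend on $p$.

The sequence $G_1(Y_1),H_1(Z_1),G_2(Y_2),\dots,H_{t-1}(Z_{t-1})$ is a martingale with values in $L^2$. Its increments are orthogonal, so

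$$\sum_{j<t}\mathbb E\,\Delta_j(Y_j)^2\le1 .$$

Call $j$ *quiet* if $\mathbb E\,\Delta_j(Y_j)^2\le8/t$ for both choices of $p$. For $t\ge4$, at least $t/2$ indices are quiet.

By a change of measure,

$$G_j(y+h)-G_j(y)=\mathbb E\Big[\big(H_j(y+V)-G_j(y)\big)\,e^{\langle h,V\rangle-|h|^2/2}\Big].$$

The Cauchy–Schwarz inequality, used as in Chapman and Robbins (1951), bounds the $L^2$ norm of this difference by $\Delta_j(y)e^{|h|^2/2}$. All our densities have mass $o(1)$ outside the ball of radius $A+\ln t$, and this ball has volume $t^{o(1)}$. Hence

$$\|G_j(y+h)-G_j(y)\|_1\le t^{1/4+o(1)}\Delta_j(y)+o(1)\qquad\text{if }|h|^2\le\tfrac12\ln t. \tag{2.3}$$

Partition $B$ into $N$ cells of diameter at most $(\frac12\ln t)^{1/2}$. By the assumption on the range, we can take

$$N=O\big((1+A/\sqrt{\log t})^n\big)=o(\log t).$$

By the usual volume bound, the probability vectors on $N$ points can be divided into $e^{O(N)}=t^{o(1)}$ classes of $\ell^1$-diameter at most $\varepsilon$. Each index $j$ determines two such vectors, namely the distributions of the cell of $Y_j$ for $p=p_1$ and for $p=p_2$. For large $t$ there are therefore quiet indices $i<j$ that determine the same pair of classes. Let $v'$ be $v$ with the letters in positions $i+1,\dots,j$ deleted.

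Fix $p$. The state after $pv$ has density $\mathbb E\,G_j(Y_j)$, and the state after $pv'$ has density $\mathbb E\,G_j(Y_i)$. Couple copies of $Y_i$ and $Y_j$ so that they lie in the same cell with probability at least $1-\varepsilon/2$. By (2.3), the $L^1$ distance between the two densities is at most

$$\varepsilon+t^{1/4+o(1)}\sqrt{8/t}+o(1),$$

which is less than $2\varepsilon$ for large $t$. Reading $q$ cannot increase this distance. The acceptance probabilities of $pvq$ and $pv'q$ thus differ by less than $2\varepsilon$, and the claim follows. ∎

**Corollary 1.** *Under the assumption of Lemma 3, $L$ is regular.*

**Proof.** Say that $v$ *separates* $p_1$ and $p_2$ if exactly one of $p_1v$ and $p_2v$ lies in $L$. If two words of length at most $t_0$ can be separated, then a shortest separating word has length less than $t_0$. Otherwise Lemma 3, with $q$ empty, would give a shorter one.

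Now let $|v|=t_0$. Lemma 3 with $p_1,p_2$ empty gives a shorter word $v'$ that no word of length at most $t_0$ separates from $v$. By the preceding paragraph, no word separates them at all. By repeatedly replacing prefixes, every word is Myhill–Nerode equivalent to one of length less than $t_0$. ∎

## 3 Construction of ReLU Nets with Logarithmic Range

A net can protect a bit by representing it as $\pm g$, where $g$ is a large *gain*. The difficulty is that $g$ is itself subject to noise. If it is merely copied from step to step, it performs a random walk and leaves the permitted range. We therefore let a digital and an analog part maintain each other. The gain protects a binary counter, the counter measures a period of $T$ steps, and in each period the gain is rebuilt by summing a constant bias $T$ times.

The digital part is a *sweeping machine*. It has a finite control and a tape of $\ell$ cells with marked ends, and we call $\ell$ its *level*. It reads one input letter per step and accepts according to its control state. It works in *rounds*, each of which consists of:

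1. an opening step, in which the machine may add a cell at the left end and so raise its level;
2. $2^\ell$ double sweeps, in which the head crosses the tape and returns, rewriting one cell per step;
3. a closing step, in which the control receives the outcome of a fair coin toss.

A round at level $\ell$ has $T_\ell=\ell2^{\ell+1}+2$ steps, and $T_{\ell+1}\le3T_\ell$ for $\ell\ge2$. A binary counter on one track determines when the sweeps are over. The machine starts with a blank tape at a level $\ell_0$, on which its program does not depend. If $\ell_0$ is large, it can use its other tracks to carry out in each round any fixed computation that takes space $O(\ell)$ and time $\ell^{O(1)}$.

A run is *punctual* if, for each $\ell$, it begins at most $3^{T_\ell}$ rounds at level $\ell$ and does not leave that level before completing $2^{T_\ell/2}$ rounds there. In a punctual run of $t$ steps, every level reached satisfies

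$$T_\ell\le\max(T_{\ell_0},\,6\log_2t). \tag{3.1}$$

**Theorem 3.** *Let $S$ be a sweeping machine and $\delta>0$. For every sufficiently large $\ell_0$ there is a ReLU net with $k=2$ that has the following property. For each input of length $t$, the noise of the net can be coupled with the coins of $S$ so that, outside an event of probability $\delta$, if the run of $S$ is punctual then the net gives the same answer as $S$ and all its signals are $O(\log t)$.*

### 3.1 Switching Between Linear Maps

Consider vectors $r\in\mathbb R^d$ of *registers*, two of which are named $g$ and $c$. Let $[r]$ be $r$ with $c$ truncated to the interval $[-g,g]$. A *rule* $\kappa$ consists of a letter $u_\kappa$, a finite set of linear forms on $\mathbb R^d$, and a $d\times d$ matrix $B_\kappa$.

Fix finitely many rules and a constant $D\ge1$. We say that $\kappa$ is *selected* at $(r,u)$ if:

- $g>0$, $\max_i|r_i|\le Dg$, and $u_\kappa=u$;
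- every form of $\kappa$ has value at least $g/D$ at $r$;
- every other rule with letter $u$ has a form with value at most $-g/D$ at $r$.

The following lemma uses a selecting layer and a linear layer, a layout familiar from noiseless simulations (for example, Carmantini, beim Graben, Desroches, & Rodrigues, 2015).

**Lemma 4.** *There are $n$ and $C$, depending only on the rules and on $D$, such that for every $\beta\in\mathbb R^d$ there is a ReLU net with $n$ neurons and $k=2$, and a linear read-out $r$ of its outputs $\sigma(z)$, that behaves as follows. Suppose that $\kappa$ is selected at $(r,u)$, that $|\beta|\le g$, and that the noise $V\in\mathbb R^{2n}$ of the two steps for $u$ satisfies $|V|\le g/C$. Then both signals have norm at most $Cg$, and the new read-out is*

$$B_\kappa[r]+\beta+e,\qquad |e|\le C|V|. \tag{3.2}$$

*If in addition $|c|\le g/2$, then $e=\Gamma_\kappa V$ for a fixed matrix $\Gamma_\kappa$ of norm at most $C$ whose rows have norm at least 1. Every $r\in\mathbb R^d$ is the read-out of some state.*

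**Proof.** The net has two layers. Layer I contains neurons $(\kappa,0),\dots,(\kappa,d)$ for each rule $\kappa$. The register $r_i$ is the sum over $\kappa$ of the output of $(\kappa,i)$ minus the output of $(\kappa,0)$. This read-out takes all values in $\mathbb R^d$. We take $C\ge4D$.

For a letter $u$ there are no biases, and all weights lead from layer I to layer II. They give the neurons of layer II the following signals, all linear in $r$:

- $2Dg$, and $r_i+2Dg$ for each register other than $c$;
- $c+g$ and $c-g$;
- for each rule $\kappa$, the *vetoes* $-\lambda(r)$, where $\lambda$ ranges over the forms of $\kappa$, and one more veto, equal to $-g$ if $u_\kappa=u$ and to $g$ otherwise.

The neurons of the first group work in the linear part of $\sigma$. Differences of their outputs give copies $r_i'$ of the registers, including a copy $g'\ge g/2$, with errors linear in $V$. Since $\sigma(c+g)-\sigma(c-g)-g$ is the truncation of $c$, the second group together with $g'$ gives a copy of that truncation. Its error is $O(|V|)$, and is linear in $V$ when $|c|\le g/2$. We have thus obtained a vector $r'=[r]+O(|V|)$. The sum $v_\kappa$ of the outputs of the vetoes of $\kappa$ is exactly 0 for the selected rule, and at least $g/(2D)$ for every other rule.

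For the blank, all weights lead from layer II to layer I. The signals of $(\kappa,i)$ for $i\ge1$ and of $(\kappa,0)$ are, respectively,

$$(B_\kappa r')_i+\beta_i+Eg'-E'v_\kappa\qquad\text{and}\qquad Eg'-E'v_\kappa .$$

Choose $E$ so large that these are at least $g$ for the selected rule. Then choose $E'$ so large that they are at most $-g$ for all other rules. Both choices are independent of $\beta$, because $|\beta|\le g$.

The neurons of the other rules now output 0. The new value of register $i$ is $(B_\kappa r')_i+\beta_i$ plus the difference of two noise coordinates of the blank step. This proves all assertions. ∎

### 3.2 Proof of Theorem 3

**Encoding.** Regard the tape as two stacks, so that a sweep moves all cells from one stack to the other. Let the tape symbols be $1,\dots,J$, put $\omega=4J+1$, and fix $m$ with $\omega^{1/m}\le2^{1/4}$. Split each stack into $m$ substacks, placing the cell at height $i$ in substack $i\bmod m$. The control keeps both heights modulo $m$. Following Siegelmann and Sontag (1995), we give a substack with content $\gamma_1\gamma_2\cdots$, top first, the value

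$$\mathrm{val}=\sum_i\gamma_i\,\omega^{1-i}.$$

If the substack is nonempty, its value lies in $[\gamma_1,\gamma_1+\frac14]$.

The registers are the gain $g$, the coin register $c$, an accumulator $a$, a register $\zeta_q$ for each control state $q$, and two registers $x,\theta$ for each substack. We intend that $x\approx\theta\cdot\mathrm{val}$, and that $\zeta_q$ is positive just for the current state. The net accepts if $\zeta_q>0$ for some accepting $q$.

There is a rule for each combination of a control state $q$, a letter, and, where the step requires one, a popped symbol $\gamma$ or a coin outcome. Its forms are $\zeta_q$ together with:

- $x-(\gamma-\frac12)\theta$ and $(\gamma+\frac12)\theta-x$ for the substack being popped, in a sweep;
- $c$ or $-c$, according to the outcome, in a closing step.

Its matrix performs the following assignments simultaneously and copies all other registers.

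- It sets $\zeta_{q'}\leftarrow g$ for the next state $q'$, and $\zeta_{q'}\leftarrow-g$ for every other state.
- A pop of $\gamma$ is $x\leftarrow\omega(x-\gamma\theta)$. A push of $\gamma$ is $x\leftarrow\gamma\theta+x/\omega$.
- In the last step of a sweep, the pop is replaced by a *reset* $x\leftarrow0$, $\theta\leftarrow g$ of all substacks of the emptied stack.
- In an opening step, $g\leftarrow a$ and $a\leftarrow0$.
- In opening and closing steps, $c\leftarrow0$. In all other steps, $c\leftarrow8c$.

Put $D=200(J+2)$, and take $n$ and $C$ from Lemma 4. Put $C_1=4(n+2)$ and $K=\lceil300\,C\sqrt{C_1}\,\rceil$. Let $\beta$ add $K$ to the accumulator and nothing to the other registers. Initially $g$, $a$, and all $\theta$ equal $KT_{\ell_0}$, while $c=0$, $\zeta_q=\pm g$, and $x=\theta\cdot\mathrm{val}$. Only this initial state depends on $\ell_0$.

**The coins.** Extend the input arbitrarily so that its last round is complete. Consider a round at level $\ell$, write $T=T_\ell$, and let $V^{(1)},\dots,V^{(T)}\in\mathbb R^{2n}$ be the noise for its letters. The input and the earlier coins determine the rules $\kappa_1,\dots,\kappa_{T-1}$ that $S$ prescribes before the closing step. Define

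$$\hat c_0=0,\qquad \hat c_j=8\hat c_{j-1}+(\Gamma_{\kappa_j}V^{(j)})_c\quad(1\le j<T).$$

Given the earlier rounds, $\hat c_{T-1}$ is a centered gaussian with standard deviation at least $8^{T-2}$. We give its sign to $S$ as the coin of this round. These coins are fair and independent.

Call the round *good* if

$$\sum_{j\le T}|V^{(j)}|^2\le C_1T\qquad\text{and}\qquad|\hat c_{T-1}|>KT/20 .$$

Since $\mathbb E\,e^{|V^{(j)}|^2/4}=2^n$, the first condition fails with conditional probability at most $2^{nT}e^{-C_1T/4}\le4^{-T}$. The second fails with conditional probability at most $KT\,8^{2-T}$, which is at most $4^{-T}$ if $\ell_0$ is large. The probability that one of the first $3^{T_\ell}$ rounds of some level $\ell$ is not good is therefore at most

$$\sum_{\ell\ge\ell_0}2\,(3/4)^{T_\ell}.$$

This is less than $\delta$ for large $\ell_0$. Outside this event, all rounds of a punctual run are good.

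**Correctness in good rounds.** Assume that the current round and all earlier ones are good. We show by induction on the steps that the rule prescribed by $S$ is selected and that Lemma 4 applies. By the induction hypothesis, each error $e$ so far has norm $O(\sqrt T)$. By the Cauchy–Schwarz inequality, the norms of the errors within any one round sum to at most $C\sqrt{C_1}\,T\le KT/300$.

*Gain and control.* Each value of $g$, $\theta$, or $\zeta_q$ that occurs in the current round is, up to its intended sign, a copy of the value that $a$ had at the end of one of the two preceding rounds. (The initial values behave as if two error-free rounds at level $\ell_0$ had come first.) Up to that sign it therefore equals $KT_{\ell'}$ for some $\ell'\in\{\ell-2,\ell-1,\ell\}$, plus at most one error term from each step of three rounds. Since $T_{\ell'}\ge T/9$ and $\frac19-\frac1{100}>\frac1{10}$, all signs are as intended and

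$$g,\ \theta,\ |\zeta_q|\in[KT/10,\ 2KT]. \tag{3.3}$$

Also $|a|\le2KT$, and $|c|\le17KT$ because of the truncation.

*Stacks.* Consider the discrepancy $x-\theta\cdot\mathrm{val}$ of a substack. Apart from a new error of size $O(\sqrt T)$, a pop multiplies it by $\omega$, a push divides it by $\omega$, a reset makes it zero, and any other step preserves it. Between two resets there are at most $2\ell+2$ steps and at most $\ell/m+1$ pops. Hence

$$|x-\theta\cdot\mathrm{val}|=O\big(\ell\,2^{\ell/4}\sqrt T\big)=o(T).$$

For large $\ell_0$ it follows that $|x|\le2(J+2)KT$. By (3.3), both forms for the true top symbol are at least $KT/50$, while every other symbol has a form that is at most $-KT/50$.

*Coin.* Before the opening step $|c|=O(\sqrt T)$. As long as $|c|\le KT/20\le g/2$, there is no truncation and the errors are the linear ones of Lemma 4. So the value of $c$ after step $j$ equals $\hat c_j$, up to and including the first $j$ with $|\hat c_j|>KT/20$. Such a $j<T$ exists because the round is good. From then until the closing step, $c$ and $\hat c$ both keep their sign and stay above $KT/20$ in absolute value, since $8KT/20-O(\sqrt T)>KT/20$. In the closing step $c$ therefore shows the coin of $S$ with margin $KT/20$.

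By (3.3) and the choice of $D$, these estimates show that the prescribed rule is selected. For large $\ell_0$ we also have $|\beta|=K\le g$ and $|V^{(j)}|\le\sqrt{C_1T}\le g/C$. This completes the induction.

All signals are at most $2CKT_\ell$, which is $O(\log t)$ by (3.1). ∎

### 3.3 Proof of Theorem 1(b) and (c)

Both machines use a *timer*, a form of approximate counting (Morris, 1978). The timer counts consecutive heads at the current level $\ell$. When it has seen $T_\ell$ of them, it gives an *alarm* during the next round, after which the level is raised. The count restarts whenever the level rises.

Think of each level as having its own infinite sequence of coins, and let $\tau_\ell$ be the position at which the first run of $T_\ell$ heads ends. A union bound gives $\Pr[\tau_\ell\le2^{T_\ell/2}]\le2^{-T_\ell/2}$. Considering disjoint blocks of coins gives $\mathbb E\,\tau_\ell\le T_\ell2^{T_\ell}$. Hence the event

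$$2^{T_\ell/2}<\tau_\ell<3^{T_\ell}\qquad\text{for all }\ell\ge\ell_0 \tag{3.4}$$

has probability tending to 1 as $\ell_0\to\infty$.

For part (b), let $S$ run the timer on its tape and a finite automaton for the language in its control. It is always correct, and it is punctual on the event (3.4). Theorem 3 gives the net.

For part (c), we add a length check modulo a random prime, in the manner of Freivalds (1983). The $j$th block $0^{n_j}x_j$ belongs to level $\ell=\ell_0+j-1$. Put $N_\ell=2^{T_\ell/2}$ and $n_j=T_\ell N_\ell-1$, so that $x_j$ should arrive in the closing step of round $N_\ell$ of that level.

The machine keeps $x_1,\dots,x_{j-1}$ on its tape, and begins the level with the following preparation.

1. It uses $2\ell$ coins to choose one of the first $4^\ell$ primes, say $p$, uniformly at random.
2. It computes $N_\ell\bmod p$.
3. It decides, for each $x\in\Sigma$, whether $x_1\cdots x_{j-1}x\in L_0$.

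This takes space $O(\ell)$ and $2^{O(\ell)}$ rounds, which is fewer than $N_\ell$ if $\ell_0$ is large. The machine counts the rounds of the level exactly during the preparation, and modulo $p$ afterwards.

A letter of $\Sigma$ is *confirmed* if it arrives after the preparation, in the closing step of a round whose number is congruent to $N_\ell$ modulo $p$. In that case the machine shows the prepared verdict for one step, stores the letter, and raises its level. At all other times it is in a rejecting state. After an alarm or an unconfirmed letter of $\Sigma$, it rejects forever and runs only the timer.

Assume (3.4). As long as the blocks have the right lengths, no alarm occurs and all letters are confirmed. Consider the first letter of $\Sigma$ that arrives at a wrong time, if there is one. It can be confirmed only if it arrives in the closing step of a round $N\ne N_\ell$ with $N\le3^{T_\ell}$, and only if $p$ divides $N-N_\ell$. The number $N$ is fixed by the input, and $N-N_\ell$ has at most $2T_\ell$ prime factors. The probability of a false confirmation of this letter is thus at most $2T_\ell/4^\ell$, which tends to 0 uniformly in $\ell\ge\ell_0$ as $\ell_0\to\infty$.

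If (3.4) holds and this false confirmation does not occur, the run is punctual and correct. Theorem 3 completes the proof. ∎

**Remark.**

1. Theorem 1(b) needs weights that depend on the letter. If $W_0=W_1$, the net sees its input only through the vectors $h_{u_s}+V_s$. Compare their law on input $0^t$ with their law on a uniformly random word of length $t$ containing a single 1. The $\chi^2$-divergence is $(e^{|h_1-h_0|^2}-1)/t$, which tends to 0. Such a net cannot recognize $0^*\subseteq\{0,1\}^*$ with any range.
2. Theorem 1(a) needs the requirement that one net serve for all input lengths, since the constant in (2.2) depends on the weights and biases.

## 4 General Systems and Probabilistic Automata

A general system can use a simpler clock. Its level $\ell$ starts at $\ell_0$, and in each step it rises by one with probability $\exp(-4^\ell)$. We use two properties of this clock.

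- **(C1)** The expected number of steps at level $\ell$ is $O(\exp(4^\ell))$. So an event whose conditional probability in each step at level $\ell$ is $O(\exp(-4\cdot4^\ell))$ never occurs, with probability tending to 1 as $\ell_0\to\infty$.
- **(C2)** With probability tending to 1 as $\ell_0\to\infty$, no level $\ell$ is left by a random rise within the first $\exp(4^\ell/2)$ steps. In that case the level at time $t$ satisfies $4^\ell\le\max(4^{\ell_0},8\ln t)$.

### 4.1 Simulation of Automata

**Lemma 5.** *If a probabilistic automaton recognizes $L$ with $N(t)$ states, then for every $n\ge1$ a system of dimension $n+1$ recognizes $L$ with range $O(N(t)^{1/n}\sqrt{\log t})$. If $N(t^2)=O(N(t))$, dimension $n$ suffices.*

**Proof.** Run the automaton together with the clock. We may assume that the first move is deterministic: postpone its random choice to the second move, and tabulate the answers for words of length at most 1.

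Suppose that the pairs $(q,\ell)$ of a state and a level are assigned points $p(q,\ell)$ such that the open balls of radius $2^{\ell+2}$ around them are disjoint. For each letter $u$, divide the ball around $p(q,\ell)$ into Borel sets, one for each successor pair. Choose these sets so that their probabilities under the law of $p(q,\ell)+V$, conditioned on the ball, are the transition probabilities. This is possible because that law has no atoms. Let $F(\cdot,u)$ map each set to the point of its successor, and let $F=0$ outside the balls. The system has $k=1$ and accepts in the balls of accepting states.

The simulation is exact until the noise carries a state out of its ball. At level $\ell$ this has probability $O(\exp(-4\cdot4^\ell))$ per step, because $\mathbb E\,e^{|V|^2/4}<\infty$. By (C1), the loss in reliability is arbitrarily small.

It remains to choose the points. In dimension $n+1$, enumerate $\mathbb Z^n$ by increasing norm as $a_1,a_2,\dots$, and put

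$$p(q,\ell)=2^{\ell+4}(a_q,1).$$

The balls are disjoint and $|p(q,\ell)|=O(2^\ell q^{1/n})$. Property (C2) gives the stated range.

In dimension $n$, put $N_\ell=N(\lceil\exp(4^\ell)\rceil)$, and in addition raise the level whenever this is needed to keep $q\le N_\ell$. (States above $\sup_t N(t)$ can be identified with state 1.) Property (C1) is unaffected. In a run with $q\le N(t)$, a forced rise to level $\ell$ implies $\exp(4^{\ell-1})<t$. So the bound in (C2) persists, and $N_\ell\le N(O(t^8))=O(N(t))$.

Put $R_\ell=2^{\ell+3}\lceil N_\ell^{1/n}\rceil$. Divide the cube $[R_\ell,2R_\ell)^n$ into subcubes of side $2^{\ell+3}$, and use their centers as the points of level $\ell$. There are at least $N_\ell$ of them. The cubes of different levels are disjoint because $R_{\ell+1}\ge2R_\ell$. The range is $O(R_\ell)=O(N(t)^{1/n}\sqrt{\log t})$. ∎

For a finite automaton, Lemma 5 gives range $O(\sqrt{\log t})$ in every dimension. Together with Corollary 1, this proves Theorem 2(b).

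### 4.2 A Nonregular Language at the Threshold

Space $O(\log\log t)$ corresponds to $(\log t)^{O(1)}$ states. The exact exponent in Theorem 2(c) requires $O(\log t)$ states.

**Lemma 6.** *Some nonregular language over $\{0,1,\#\}$ is recognized by a probabilistic automaton with $O(\log t)$ states.*

**Proof.** For $m\ge2$, fix a primitive polynomial $f\in\mathbb F_2[X]$ of degree $m$. Identify a binary word $x_0\cdots x_{d-1}$ with the polynomial $x=\sum_i x_iX^i$. Call the word *$m$-valid* if

$$e:=fx+1+X^{d+m-1}$$

is zero. The polynomial $f$ divides $1+X^j$ exactly when $2^m-1$ divides $j$. Hence $m$-valid words exist, and they all have length at least $2^m-m$.

We first build a test with $O(m)$ states that always passes valid words and rejects any other word with probability at least $\frac14$.

There is a polynomial $r=\sum_{i<m}r_iX^i$ with coefficients in $\mathbb F_2^4$ such that, for every $e'\in\mathbb F_2[X]$ with constant term 1, at least half of the first $m$ coefficients of $re'$ are nonzero. This is the Gilbert argument for convolutional codes (see Wozencraft & Reiffen, 1961). Indeed, for uniformly random $r$ these $m$ coefficients are independent and uniform. The probability that at least half of them vanish is at most $2^m16^{-m/2}=2^{-m}$, and there are only $2^{m-1}$ choices of $e'$ modulo $X^m$.

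The test chooses $s\in\{0,\dots,2m-1\}$ uniformly, and checks that the coefficient of $X^i$ in $re$ vanishes for all $i\equiv s\pmod{2m}$. If $e\ne0$, then at least $m/2$ among some $m$ consecutive coefficients of $re$ are nonzero. The test then rejects with probability at least $\frac14$.

With the convention that coefficients outside their range are zero, the coefficient of $X^i$ in $re$ is

$$\sum_{j=0}^{2m-1}(rf)_j\,x_{i-j}+r_i+r_{i-d-m+1}.$$

The sums for different tested indices involve disjoint sets of letters. The test therefore only needs to store the distance to the next tested index and one partial sum in $\mathbb F_2^4$. The term $r_i$ matters only for $i=s$, and is put in at the start. The last term vanishes for $i<d$. When the end marker $\#$ arrives, the stored distance determines this term for the first tested index $i\ge d$. The coefficients at all later tested indices are zero. So $O(m)$ states suffice.

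Now let

$$L=\{x^{(1)}\#\,x^{(2)}\#\cdots x^{(j)}\#\mid j\ge1,\ \text{each }x^{(i)}\text{ is }2^i\text{-valid}\}.$$

Every word of $L$ has a proper extension in $L$, but the number of additional letters required is unbounded. Hence $L$ is not regular.

The automaton rejects outright with probability $\frac37$. Otherwise it runs the tests for $m=2,4,8,\dots$ on the successive blocks, and accepts if all tests pass and the last letter is $\#$. Members of $L$ are accepted with probability $\frac47$. A word that contains an invalid complete block is rejected by the end of the first such block with probability at least $\frac37+\frac47\cdot\frac14=\frac47$. All other nonmembers are always rejected.

In the runs just counted, the test for $m>2$ starts only after a valid block of length at least $2^{m/2}-m/2$, so $m=O(\log t)$. If the states are numbered by increasing $m$, these runs use only the first $O(\log t)$ states. ∎

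Lemmas 5 and 6 together prove Theorem 2(c).

### 4.3 Proof of Theorem 2(d)

Suppose that an automaton recognizes $L$ with $O(A(t)^C)$ states. Lemma 5 gives a system with range $O(A(t)^{C/n}\sqrt{\log t})$. Since $\sqrt{\log t}\le A(t)^{1/(1+2\delta)}$, this is $O(A(t))$ for large $n$.

Conversely, let a system of dimension $n$ recognize $L$ with range $O(A(t))$. We split each noise vector into a discrete and a continuous half, a device from lattice sampling (see Peikert, 2010). Let $\phi_\tau$ be the gaussian density with covariance $\tau I$. Then

$$\phi_{1/2}(a-y)\,\phi_{1/2}(z-a)=\phi(z-y)\,\phi_{1/4}\Big(a-\frac{y+z}2\Big).$$

For $h\le1$ and $\tau\ge\frac14$, Poisson summation gives, uniformly in $x$,

$$h^n\sum_{a\in h\mathbb Z^n}\phi_\tau(a-x)=1+O(e^{-4/h^2}).$$

Draw $a\in h\mathbb Z^n$ with probability proportional to $\phi_{1/2}(a-y)$, and then draw $z$ with density $\phi_{1/2}(\cdot-a)$. By the two formulas, the law of $z$ is within total variation distance $O(e^{-4/h^2})$ of the law of $y+V$. The second formula, with $\tau=\frac12$ and $\tau=1$, also shows that $\mathbb E\,e^{|a-y|^2/2}=O(1)$. Hence $|a-y|\le4/h$ except with probability $O(e^{-4/h^2})$.

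The automaton stores a clock level $\ell$ and a point $a\in2^{-\ell}\mathbb Z^n$. To simulate a step, it draws $z$ from $a$ as above (using $z_0$ in the first step), computes $y=F(z,u)$, advances the clock, and draws the next $a$ with $h=2^{-\ell}$. It also stores a bit that records whether a fresh sample $z$ drawn from the new $a$ is accepting. This bit is its answer if the input ends. The $k$ steps for one letter form one move.

By (C1), with arbitrarily high probability the simulation can be coupled exactly with the system and satisfies $|a-y|\le2^{\ell+2}$ throughout. By (C2), we may also assume that $2^\ell=O(\sqrt{\log t})=O(A(t))$. In the successful runs, the integer vector $2^\ell a$ then has norm $O(A(t)^2)$. If the states are numbered by increasing $2^\ell+|2^\ell a|$, only the first $A(t)^{O(1)}$ of them are used. ∎

## 5 Conclusions

The obstacle that gaussian noise poses to recurrent analog computation can be overcome by a slowly growing dynamic range, and we have found the necessary rates of growth up to constant factors. For neural nets with standard activation functions the rate is $\log t$. Below it, the theorem of Maass and Sontag remains valid even for unbounded activation functions. At this rate, fixed ReLU nets recognize all regular languages and can carry out arbitrary computations on padded inputs.

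General systems reach the regular languages already at range $\sqrt{\log t}$. In dimension $n$ they gain nothing further until the range reaches $(\log t)^{1/2+1/n}$. Standard neural nets need a quadratically larger range for the regular languages because they are almost invariant under a change of scale, which lets the noise shrink a computation gradually.
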